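# The limits of Berry–Esseen bounds for transformed second moment estimators of Gaussian processes observed at high frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $v_n$ be the second moment estimator of $X_t=Z_t-e^{-\theta t}Z_0$, where $Z$ is stationary Gaussian, the mesh is $\Delta_n\to0$ and the horizon is $T_n=n\Delta_n\to\infty$. For quickly decaying covariances, Es-Sebaiy and Chen obtained the rate $\Delta_n+T_n^{-1/2}$ in the central limit theorem for $f(v_n)$. We determine how small the term $T_n^{-1/2}$ can be made by choosing the model within their class. We give one $\theta$, one $f$ and, for each integer $k\ge1$, a covariance for which the total variation, Kolmogorov and Wasserstein errors have exact order $T_n^{-k/2}$, up to $O(\Delta_n)$. Conversely, under their assumption on the covariance and if $T_{n+1}=O(T_n)$, no continuous strictly monotone $f$ makes the sum of the error and the mesh decay faster than every power of $T_n$. This barrier disappears for a suitable transient of the form $(A+Bt)e^{-t}$.

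## 1. Introduction

Let $Z$ be a continuous centered stationary Gaussian process with covariance $\rho$, $\rho(0)>0$. For $\theta>0$ and $t_i=i\Delta_n$, put
$$X_t=Z_t-e^{-\theta t}Z_0,\qquad v_n=\frac1n\sum_{i=0}^{n-1}X_{t_i}^2 .$$
We always suppose that $\Delta_n\to0$ and $T_n=n\Delta_n\to\infty$. Following Es-Sebaiy and Chen [6], we work under

**Assumption $(\mathcal A)$.** $\rho$ is $C^1$ on $[0,\infty)$, and $|\rho(t)|+|\rho'(t)|\le C(1+t)^{-\gamma}$ for some $\gamma>\frac12$.

Theorems 3.9 and 3.10 of [6] concern the normal approximation of
$$W_n=\frac{\sqrt{T_n}\,\big(f(v_n)-f(\rho(0))\big)}{\sigma|f'(\rho(0))|},\qquad \sigma^2=2\int_{\mathbb R}\rho^2 .$$
(The constant is printed in [6] as $4\int_{\mathbb R}\rho^2$; the proof of Lemma 3.3 there gives the value used here.) Suppose that $f>0$ and that $g=f^{-1}$ satisfies
$$g'<0,\qquad g''>0,\qquad g'''<0. \tag{1.1}$$
Then their Kolmogorov bound is $C(\Delta_n+T_n^{-1/2})$ for $\gamma\ge\frac34$.

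Both $Z$ and $f$ are free in these theorems, so one may ask for the best rate that occurs in the class. One might expect $T_n^{-1/2}$, or at best one or two further Edgeworth orders. The answer has two parts.

(i) *Every power occurs* (Theorem 3.6). There are a number $\theta_*$ and a function $f_*$ satisfying (1.1) with the following property. For every $k\geq1$, some covariance satisfying $(\mathcal A)$, as close as we wish to $e^{-|t|}$, gives
$$cT_n^{-k/2}-C\Delta_n\le d(W_n,N)\le C\big(T_n^{-k/2}+\Delta_n\big)$$
in all three distances, where $N$ is standard normal. A suitable mesh then gives the rate $n^{-k/(k+2)}$, while $\Delta_n+T_n^{-1/2}$ is never below $n^{-1/3}$.

(ii) *Nothing faster occurs* (Theorem 3.9). Assume $(\mathcal A)$ and $T_{n+1}=O(T_n)$. For every $\theta>0$ and every continuous strictly monotone $f$, with any constant normalization, there is $p<\infty$ such that
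$$\limsup_{n}\,T_n^p\big(d(W_n,N)+\Delta_n\big)=\infty .$$
The term $\Delta_n$ may be dropped unless $\Delta_nT_n^r$ has a finite positive limit for some integer $r\ge1$.

The covariance in (i) depends on $k$, and the exponent in (ii) depends on the model. The acceleration is caused by the transient $e^{-\theta t}Z_0$, which is an error term in [6]. If $Z$ itself is observed, no monotone $f$ beats $T_n^{-1/2}$ in Kolmogorov distance (Remark 3.10).

The closest earlier work falls into three groups.

- *Upper bounds.* The paper [6] refines [4]. See [16] for the fractional Ornstein–Uhlenbeck process at a fixed step and [3] for Vasicek type models.
- *Exact rates.* Nourdin and Peccati [14] found exact $T^{-1/2}$ asymptotics for Toeplitz quadratic functionals. Neufcourt and Viens [13] proved a third moment theorem for quadratic variations. Tudor and Yoshida [19] computed the first correction term for the drift estimator of a continuously observed fractional Ornstein–Uhlenbeck process.
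- *Normalizing transformations.* The removal of the first Edgeworth term by a transformation and a bias correction is classical [20, 11, 8]. See [17] for Gaussian ARMA processes and [5] for transformations of families of laws. Our $f_*$ is essentially the transformation of Birnbaum and Saunders [1].

We know of no earlier result in which a fixed transformation, with no correction depending on $n$, normalizes such an estimator to an arbitrary order, nor of a barrier like (ii). We borrow Kac's trace formula [9], Wiener–Hopf factorization, and standard arguments of Campanato [2] and Trudinger [18]. The use of fast oscillations in Lemma 3.5 is in the spirit of Nash [12].

Section 2 collects the tools, Section 3 proves (i) and (ii), and Section 4 treats two explicit Ornstein–Uhlenbeck models.

## 2. Elements on Gaussian quadratic forms

We write $T=T_n$ and $\Delta=\Delta_n$. The symbol $O(T^{-\infty})$ means $O(T^{-p})$ for every $p$. Positive constants $c,C$ may depend on the model but not on $n$, and estimates are meant for large $n$. The density and distribution function of $N$ are $\phi$ and $\Phi$. The letter $d$ stands for any of $d_{TV}$, $d_{Kol}$, $d_W$. Recall that $d_{Kol}\le d_{TV}$ and $d_{Kol}(\cdot,N)\le2\,d_W(\cdot,N)^{1/2}$.

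Let $\Gamma(s,t)=\mathbb E X_sX_t$. Let $C_n$ be the matrix $(\Delta\,\Gamma(t_i,t_l))_{0\le i,l<n}$, with eigenvalues $\lambda_i\geq0$, and let $\tau_{j,n}=\operatorname{tr}C_n^j$. Then $Q_n=Tv_n$ has the law of $\sum\lambda_i\xi_i^2$, with $\xi_i$ independent standard normal. Hence, for $|z|<1/\|C_n\|$,
$$2\log\mathbb E e^{zQ_n/2}=\sum_{j\ge1}\tau_{j,n}\frac{z^j}{j}. \tag{2.1}$$
If $0\le a_i\le\alpha$, concavity of the logarithm gives
$$\prod_i(1+4a_i^2u^2)^{-1/4}\le(1+4\alpha^2u^2)^{-\sum a_i^2/(4\alpha^2)} . \tag{2.2}$$

For even real functions $u,v$, put $\check u(t)=\frac1{2\pi}\int e^{it\lambda}u(\lambda)\,d\lambda$ and
$$D(u,v)=\int_0^\infty t\,\check u(t)\check v(t)\,dt,\qquad [u]=D(u,u)^{1/2},\qquad P_\theta(u)=\int_{\mathbb R}\frac{\theta\,u(\lambda)\,d\lambda}{\pi(\theta^2+\lambda^2)}=2\int_0^\infty e^{-\theta t}\check u(t)\,dt .$$
Up to a constant, $[u]^2=\iint|u(\lambda)-u(\mu)|^2|\lambda-\mu|^{-2}d\lambda\, d\mu$. Thus $[\,\cdot\,]$ is dilation invariant, and
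$$[uv]\le\|u\|_\infty[v]+\|v\|_\infty[u],\qquad [u]^2\le C\|u\|_2\|u'\|_2,\qquad [uv]\le C_v\big([u]+\|u\|_2\big). \tag{2.3}$$
In the last inequality $v$ is bounded and Lipschitz.

Finally, we recall the combinatorial identity of Kac [9]. For real $x_1,\dots,x_j$ and a permutation $\pi$, let $s_i^\pi=x_{\pi(1)}+\dots+x_{\pi(i)}$. Then
$$\sum_\pi\max(0,s_1^\pi,\dots,s_j^\pi)=\sum_\pi\sum_{i=1}^j\frac{(s_i^\pi)_+}{i}. \tag{2.4}$$

## 3. Main results

Put $e(t)=e^{-\theta t}$. Then $\Gamma(s,t)=\rho(s-t)+\mathcal P(s,t)$, where
$$\mathcal P=\rho(0)\,e\otimes e-e\otimes\rho-\rho\otimes e .$$
Let $\mathcal C_T$ and $R_T$ be the operators on $L^2[0,T]$ with kernels $\Gamma(s,t)$ and $\rho(s-t)$. Let $R$ be the operator with kernel $\rho(s-t)$ on $L^2(\mathbb R_+)$.

**Lemma 3.1.** *Assume $(\mathcal A)$. Put $I_T=\int_0^T(1+t)^{-\gamma}dt$ and $\beta_1=\int_0^\infty\mathcal P(t,t)\,dt$. Then $\|C_n\|\le CI_T$, $\tau_{2,n}/T\to\sigma^2/2$, and*
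$$\tau_{1,n}=T\rho(0)+\beta_1-\tfrac12\rho(0)\Delta(1+o(1))+O(T^{-\infty}), \tag{3.1}$$
$$|\tau_{j,n}-\operatorname{tr}\mathcal C_T^j|\le C_j\,\Delta\, T\,I_T^{j-2},\qquad j\ge2. \tag{3.2}$$

*Proof.* The matrix $C_n$ has the same nonzero eigenvalues as the operator whose kernel $\Gamma_n$ is obtained from $\Gamma$ by rounding both arguments down to the grid. The functions $|\Gamma|$, $|\Gamma_n|$ and $|\Gamma_n-\Gamma|/\Delta$ are all bounded by
$$C\big\{(1+|s-t|)^{-\gamma}+e(s)(1+t)^{-\gamma}+(1+s)^{-\gamma}e(t)\big\}.$$
On $[0,T]^2$ this kernel has operator norm $O(I_T)$, by Schur's test, and Hilbert–Schmidt norm $O(\sqrt T)$. Telescoping gives (3.2). The limit of $\tau_{2,n}/T$ follows because $\mathcal P\in L^2(\mathbb R_+^2)$.

For (3.1), apply Euler's summation formula to $u(t)=\mathcal P(t,t)$:
$$\Delta\sum_{i\ge0}u(t_i)=\int_0^\infty u+\frac\Delta2u(0)+\Delta\int_0^\infty\big(\{t/\Delta\}-\tfrac12\big)u'(t)\,dt .$$
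Here $u(0)=-\rho(0)$, and $u,u'$ decay exponentially. The last integral tends to $0$ by the Riemann–Lebesgue lemma. ∎

Suppose now that $\rho\in L^1$ and $\int_0^\infty t\rho^2<\infty$. Let $S\ge0$ be the continuous function with $\check S=\rho$, and let $u_z=-\log(1-zS)$. Define $m_j$ and $\beta_j$ by
$$M(z)=\sum_{j\ge1}m_j\frac{z^j}j=\frac1{2\pi}\int u_z,\qquad 
B(z)=\sum_{j\ge1}\beta_j\frac{z^j}j=-D(u_z,u_z)-P_\theta(u_z)-\log\Big(1-\frac{M(z)}{2\theta}\Big). \tag{3.3}$$
By (2.3), $[S^j]\le j\|S\|_\infty^{j-1}[S]$. Hence $M(z)$, $D(u_z,u_z)$ and $P_\theta(u_z)$ are analytic for $|z|<1/\|S\|_\infty$. Explicitly, $m_j=\frac1{2\pi}\int S^j$ and
$$\beta_j=\pi_j(m_1,\dots,m_j)-P_\theta(S^j)-j\sum_{\substack{i+l=j\\ i,l\ge1}}\frac{D(S^i,S^l)}{il}, \tag{3.4}$$
where the $\pi_j$ are polynomials and $\pi_1=m_1/(2\theta)$. This $\beta_1$ agrees with that of Lemma 3.1.

**Lemma 3.2.** *If $\rho\in L^1$ and $\int_0^\infty t\rho^2<\infty$, then $\operatorname{tr}\mathcal C_T^j=Tm_j+\beta_j+o(1)$ for each $j$. If $\rho$ decays faster than every power, the error is $O(T^{-\infty})$.*

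*Proof.* The stationary part is Kac's argument. Integrating over the hyperplane $x_1+\dots+x_j=0$, we have
$$Tm_j-\operatorname{tr}R_T^j=\int\min(T,\mathrm{osc})\prod_i\rho(x_i),$$
where $\mathrm{osc}\le\sum|x_i|$ is the maximum minus the minimum of the partial sums. On the hyperplane, $|x_1|\le\sum_{i\ge2}|x_1x_i|^{1/2}$. So $\mathrm{osc}\prod|\rho(x_i)|$ is integrable, by Young's inequality. By dominated convergence, symmetry and (2.4), the integral tends to
$$2\sum_{i=1}^{j-1}\frac{D(S^i,S^{j-i})}i=j\sum_{i+l=j}\frac{D(S^i,S^l)}{il}.$$

Next, for small $z$,
$$\sum_j(\operatorname{tr}\mathcal C_T^j-\operatorname{tr}R_T^j)\frac{z^j}j=-\log\det\big(I-z(I-zR_T)^{-1}\mathcal P\big).$$
The Taylor coefficients on the right are polynomials in the numbers $\langle u,R_T^iv\rangle$, with $u,v\in\{e,\rho\}$. These are absolutely convergent integrals which tend to $\langle u,R^iv\rangle$. In the rapidly decaying case, all these convergences have error $O(T^{-\infty})$. Thus the constant terms of the traces have generating function
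$$-D(u_z,u_z)-\log\det\big(I-z(I-zR)^{-1}\mathcal P\big). \tag{3.5}$$

It remains to compute the determinant for small real $z$. With $G_{uv}=\langle u,(I-zR)^{-1}v\rangle$, it equals
$$(1+zG_{e\rho})^2-G_{ee}\big(z\rho(0)+z^2G_{\rho\rho}\big).$$
Let $\delta_0+q$ be the convolution exponential of $\check u_z\mathbf 1_{(0,\infty)}$, and let $V\varphi=\varphi+q*\varphi$ on $L^2(\mathbb R_+)$. Since $\delta_0-z\rho$ is the convolution exponential of $-\check u_z$, we have the Wiener–Hopf factorization $(I-zR)^{-1}=VV^*$.

Moreover, $(\delta_0-z\rho)*(\delta_0+q)$ vanishes on $(0,\infty)$, which says that $q-zRq=z\rho$ there. Letting $t\downarrow0$ and using $q(0+)=\check u_z(0)=M(z)$, we get
$$z\rho(0)+z^2G_{\rho\rho}=M(z).$$
Finally, put $A=1+\langle e,q\rangle=\exp(P_\theta(u_z)/2)$. Then $1+zG_{e\rho}=A$. Also $V^*e=Ae$, so that $G_{ee}=A^2/(2\theta)$. The determinant is therefore $A^2(1-M(z)/(2\theta))$, and (3.5) equals $B(z)$. ∎

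### 3.1. Berry–Esseen bounds of arbitrary polynomial order

Define
$$h_*(v)=\frac{v-1}{\sqrt{2v}},\qquad G_*(x)=h_*^{-1}(x)=1+x^2+x\sqrt{x^2+2},\qquad g_*(y)=G_*(2-y)+\frac{(1-y)_+^4}{y}\quad(y>0).$$
We have $G_*'>0$, $G_*'''=12(x^2+2)^{-5/2}>0$ and $G_*''(-\infty)=0$, so $G_*''>0$. The first three derivatives of $(1-y)^4_+/y$ alternate in sign, starting with a nonpositive one. Hence $g_*$ is a $C^3$ diffeomorphism of $(0,\infty)$ satisfying (1.1).

Let $f_*=g_*^{-1}$. Then
$$f_*=2-h_*\ \text{ on }(0,G_*(1)],\qquad |f_*-2|\le|h_*|\ \text{ on }(0,\infty). \tag{3.6}$$
If $\rho(0)=1$ and $\sigma^2=2$, then $\sigma|f_*'(1)|=1$, and so $W_n=\sqrt T(f_*(v_n)-2)$.

We compare $v_n$ with the Birnbaum–Saunders variable $v^*=G_*(N/\sqrt T)$. Its density is
$$\sqrt{\frac T{16\pi}}\,\big(v^{-1/2}+v^{-3/2}\big)\,e^{-T(v-1)^2/(4v)},\qquad v>0 .$$
The inverse Gaussian integrals give, with $w=\sqrt{1-2z}$ and $\operatorname{Re}z<\frac12$,
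$$\mathbb E e^{zTv^*/2}=\frac{1+w}{2w}\,e^{T(1-w)/2}. \tag{3.7}$$
In view of (2.1), we define $m_j^*$ and $\beta_j^*$ by
$$\sum_j m_j^*\frac{z^j}j=1-w,\qquad B^*(z)=\sum_j\beta_j^*\frac{z^j}j=2\log\frac{1+w}{2w}.$$
In particular, $m_1^*=m_2^*=\beta_1^*=1$.

**Lemma 3.3.** *Let $k\ge1$. Let $X$ be a centered Gaussian process with $\|C_n\|\le C$ and such that, for some constants $\beta_j$,*
$$\tau_{1,n}=T+\beta_1+O(\Delta+T^{-\infty}),\qquad \tau_{j,n}=Tm_j^*+\beta_j+O(T\Delta+T^{-\infty})\quad(2\le j\le k+2).$$
*Put $W_n=\sqrt T(f_*(v_n)-2)$. If $\beta_j=\beta_j^*$ for all $j<k$, then $d(W_n,N)\le C(T^{-k/2}+\Delta)$. If in addition $\beta_k\ne\beta_k^*$, then $d(W_n,N)\ge cT^{-k/2}-C\Delta$.*

*Proof.* Let $U_n=\sqrt{T/2}\,(v_n-1)$ and $U^*=\sqrt{T/2}\,(v^*-1)$. Let $p_n,p^*$ be their densities and $A_n,A^*$ their logarithmic Laplace transforms. Take $\zeta=\pm1+iu$ and $z=\zeta\sqrt{2/T}$. Put
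$$r_n=\Delta+T^{-(k+1)/2},\qquad \kappa=2^{k/2-1}(\beta_k-\beta_k^*)/k .$$

Suppose first that $|u|\le T^{1/8}$. Since $\tau_{j,n}\le C^jT$, the terms with $j\ge k+3$ in (2.1) sum to $O(T|z|^{k+3})$. The same holds for the logarithm of (3.7). The hypotheses therefore give
$$A_n(\zeta)-A^*(\zeta)=\kappa T^{-k/2}\zeta^k+O(r_n|\zeta|^{k+3}).$$
Also, both $A_n(\zeta)$ and $A^*(\zeta)$ equal $\zeta^2/2+O(\Delta|\zeta|^2+T^{-1/2}|\zeta|^3)$. Writing $e^{A_n}-e^{A^*}=(A_n-A^*)\int_0^1e^{tA_n+(1-t)A^*}dt$, we obtain
$$\mathbb Ee^{\zeta U_n}-\mathbb Ee^{\zeta U^*}=\kappa T^{-k/2}\zeta^ke^{\zeta^2/2}+O\big(r_n|\zeta|^{k+6}e^{-u^2/4}\big).$$

For every $u$, both Laplace transforms are bounded in modulus by $C(1+u^2/T)^{-cT}$. For $U_n$ this follows from (2.2), because the numbers $\lambda_i/\sqrt{2T}$ are $O(T^{-1/2})$ and the sum of their squares tends to $\frac12$. For $U^*$ it follows from (3.7), because $|w|^2\ge\frac12$ and
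$$\operatorname{Re}w-w|_{u=0}\ge c\min\big(u^2/T,(u^2/T)^{1/4}\big).$$
The range $|u|>T^{1/8}$ thus contributes $O(T^{-\infty})$ to the inversion integral. Inverting along $\operatorname{Re}\zeta=\operatorname{sgn}x$, we get, uniformly in $x$,
$$p_n(x)-p^*(x)=(-1)^k\kappa T^{-k/2}\phi^{(k)}(x)+O(r_ne^{-|x|}). \tag{3.8}$$

Now $W_n=H_n(U_n)$, where $H_n(x)=\sqrt T\big(f_*(1+x\sqrt{2/T})-2\big)$ for $x>-\sqrt{T/2}$. By (3.6), $H_n(U^*)=-N$ on $\{N\le\sqrt T\}$, and $|H_n(U^*)|\le|N|$ always. Hence $d(H_n(U^*),N)=O(T^{-\infty})$. Also $|H_n(x)|\le|x|(1+x\sqrt{2/T})^{-1/2}$, so $\int|H_n|e^{-|x|}dx\le C$. Each distance between $W_n$ and $H_n(U^*)$ is at most $\int(1+|H_n|)|p_n-p^*|$, and the upper bound follows from (3.8).

For the lower bound, fix $\psi\in C_c^\infty$ with $\int\psi\phi^{(k)}\neq0$. Since $H_n(x)\to-x$ in $C^1$ on compact sets, the functions $\psi\circ H_n^{-1}$, extended by zero, have bounded Lipschitz constants and bounded total variations. Testing against them gives
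$$d(W_n,N)\ge c\Big|\int\psi\,(p_n-p^*)\Big|-O(T^{-\infty}),$$
and (3.8) concludes. ∎

The Ornstein–Uhlenbeck covariance has the required slopes $m_j^*$, but not the required constants $\beta_j^*$. The next lemma shows that, for one value of $\theta$, the discrepancy has a useful sign. Put
$$S_0(\lambda)=\frac2{1+\lambda^2},\qquad \theta_*=\frac{\sqrt{33}-5}4 .$$

**Lemma 3.4.** *Let $\rho(t)=e^{-|t|}$, so that $S=S_0$. Then $m_j=m_j^*$ for all $j$, and $\beta_1=\beta_1^*$ if and only if $\theta=\theta_*$. For $\theta=\theta_*$, there are $\Lambda\in(2,4)$ and a bounded continuous function $\eta>0$ on $(0,\Lambda)$ such that*
$$\beta_j-\beta_j^*=j(j-1)\int_0^\Lambda y^{j-2}\eta(y)\,dy,\qquad j\ge2 .$$

*Proof.* Here $\check u_z(t)=(e^{-w|t|}-e^{-|t|})/|t|$, so $M=1-w$. Also $\beta_1=\frac1{2\theta}-\frac2{1+\theta}$, which equals $1$ exactly when $2\theta^2+5\theta=1$.

Let $\theta=\theta_*$. For $b\ge0$, put $\ell_b=-\log\frac{w+b}{1+b}$. Frullani's integral gives
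$$D(u_z,u_z)=\ell_0-2\ell_1,\qquad P_\theta(u_z)=2\ell_\theta .$$
Set $a=1-2\theta\approx0.63$ and $\Lambda=2/(1-a^2)\in(2,4)$. Then
$$1-\frac M{2\theta}=\frac{w-a}{1-a}=(1-\Lambda z)\frac{1+a}{w+a}.$$
Since $B^*=2\ell_0-2\ell_1$, we obtain
$$B-B^*=4\ell_1-3\ell_0-2\ell_\theta-\ell_a-\log(1-\Lambda z).$$

With $s=\sqrt{x/(2-x)}$, we have
$$\ell_b=\int_0^2\frac z{1-zx}\Big(\frac12-\frac{\arctan(bs)}\pi\Big)dx .$$
This is clear for $b=0$. The $b$-derivatives of the two sides agree, because
$$\frac{4z}\pi\int_0^\infty\frac{s^2\,ds}{(1+s^2)(1+w^2s^2)(1+b^2s^2)}=\frac{1-w}{(1+b)(w+b)} .$$
Consequently $B-B^*=\int_0^\Lambda\frac{z}{1-zx}\,\xi(x)\,dx$, where $\xi=1$ on $(2,\Lambda)$ and
$$\pi\xi=2\arctan(\theta s)+\arctan(as)-4\arctan s<0\quad\text{on }(0,2).$$
Thus $\beta_j-\beta_j^*=j\int x^{j-1}\xi(x)\,dx$, and in particular $\int\xi=0$. Since $\xi$ changes sign once, from negative to positive, $\eta(y)=\int_y^\Lambda\xi$ is positive on $(0,\Lambda)$. An integration by parts completes the proof. ∎

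We now remove the discrepancy. A small, fast oscillation of $S$ at height $y$ lowers $\beta_j$ by a multiple of $j(j-1)y^{j-2}$ and hardly changes $m_j$. Heights above $\max S_0=2$ are supplied by a thin spike.

**Lemma 3.5.** *Let $\theta=\theta_*$, $J\ge2$ and $\varepsilon>0$. For every $(b_1,\dots,b_J)$ close enough to $(\beta_1^*,\dots,\beta_J^*)$, there is an even $S>0$ with $S-S_0\in C_c^\infty$, $\|S-S_0\|_1<\varepsilon$ and*
$$m_j(S)=m_j^*,\qquad\beta_j(S)=b_j\qquad(1\le j\le J).$$

*Proof.* **Step 1: a limiting system.** Gaussian quadrature for $\eta(y)dy$ gives nodes $0<y_1<\dots<y_{J-1}<4$ and weights $\eta_r^0>0$ such that
$$\beta_j(S_0)-j(j-1)\sum_r\eta_r^0y_r^{j-2}=\beta_j^*,\qquad 2\le j\le J .$$
Since $\theta_*\ne1$, the functions $1,S_0,\dots,S_0^{J-1},(\theta_*^2+\lambda^2)^{-1}$ are linearly independent on every interval. So we can choose even $\varphi_0,\dots,\varphi_J\in C_c^\infty$, supported in $\{|\lambda|>1,\ S_0<y_1/2\}$, with the following property. For $S_x=S_0+\sum x_i\varphi_i$, the map $x\mapsto(m_1,\dots,m_J,\beta_1)(S_x)$ has an invertible derivative at $0$.

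For $x\in\mathbb R^{J+1}$ and $\boldsymbol\eta\in\mathbb R^{J-1}$, let $\Psi(x,\boldsymbol\eta)\in\mathbb R^{2J}$ have the coordinates
$$m_j(S_x),\qquad \beta_j(S_x)-j(j-1)\sum_r\eta_ry_r^{j-2}\qquad(1\le j\le J).$$
Then $\Psi(0,\boldsymbol\eta^0)=(m^*,\beta^*)$. The derivative there is block triangular, and its second diagonal block is a Vandermonde matrix with rescaled rows. So $\Psi$ is a diffeomorphism on a small closed ball $\mathbb B$ around $(0,\boldsymbol\eta^0)$. We may assume that on $\mathbb B$ we have $\eta_r>0$, $S_x>0$ and $\|S_x-S_0\|_1<\varepsilon/2$.

**Step 2: the spike.** Fix an even $\psi\in C_c^\infty(-1,1)$ with $0\le\psi\le1=\psi(0)$, and put
$$\psi_\nu(\lambda)=\frac1\nu\sum_{i=1}^\nu\psi(A_\nu^i\lambda).$$
We have $[\psi(A\,\cdot)]=[\psi]$ and $D(\psi,\psi(A\,\cdot))=O(1/A)$. Taking $A_\nu\geq\nu$ large therefore gives $[\psi_\nu]^2\le2[\psi]^2/\nu$.

Let $S_1=S_x+2\psi_\nu$. The difference $S_1^i-S_x^i$ is a linear combination of terms $S_0^l\psi_\nu^r$ with $r\ge1$. By (2.3), it tends to $0$ in $L^1$ and in $[\,\cdot\,]$ as $\nu\to\infty$. By (3.4), $m_j(S_1)\to m_j(S_x)$ and $\beta_j(S_1)\to\beta_j(S_x)$ uniformly on $\mathbb B$.

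**Step 3: the oscillations.** The function $S_0+2\psi_\nu$ takes every value in $(0,4)$. Choose even $\chi_r\in C_c^\infty$ with $\int\chi_r^2=8\pi$, supported where $|S_0+2\psi_\nu-y_r|<1/\nu$. For large $\nu$, these supports are disjoint from each other and from those of the $\varphi_i$. Put
$$\chi=\sum_r\sqrt{\eta_r}\,\chi_r,\qquad S=S_1+\omega^{-1/2}\chi(\lambda)\cos\omega\lambda .$$
Fix $\nu$ and let $\omega\to\infty$. Then $S>0$ eventually, and $S^i\to S_1^i$ in $L^1$. Moreover,
$$S^i=S_1^i+i\,\omega^{-1/2}S_1^{i-1}\chi\cos\omega\lambda+\mathcal R_i,\qquad\|\mathcal R_i\|_2=O(1/\omega),\quad\|\mathcal R_i'\|_2=O(1).$$
Thus $[\mathcal R_i]\to0$, by (2.3).

For even $u\in C_c^\infty$, the inverse Fourier transform of $u\cos\omega\lambda$ is $\frac12(\check u(t-\omega)+\check u(t+\omega))$. Hence, for even $u,v\in C_c^\infty$,
$$\omega^{-1}D(u\cos\omega\lambda,v\cos\omega\lambda)\to\frac14\int_{\mathbb R}\check u\check v=\frac1{8\pi}\int_{\mathbb R} uv,\qquad \omega^{-1/2}D(S_1^i,v\cos\omega\lambda)\to0 .$$
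The sum in (3.4) has $j-1$ terms. So, uniformly on $\mathbb B$,
$$\beta_j(S)\to\beta_j(S_1)-\frac{j(j-1)}{8\pi}\int\chi^2S_1^{j-2}=\beta_j(S_1)-j(j-1)\sum_r\eta_r\big(y_r^{j-2}+O(1/\nu)\big).$$

**Step 4: exact matching.** Take $\nu$ large, and then $\omega$ large. Then $\|S-S_0\|_1<\varepsilon$, and the continuous map $\widetilde\Psi(x,\boldsymbol\eta)=(m_j(S),\beta_j(S))_{j\le J}$ is as close to $\Psi$ on $\mathbb B$ as we wish. For $b$ close to $\beta^*$, the map
$$p\mapsto\Psi^{-1}\big((m^*,b)+\Psi(p)-\widetilde\Psi(p)\big)$$
therefore sends $\mathbb B$ into itself. Brouwer's theorem gives a fixed point, at which $\widetilde\Psi=(m^*,b)$. ∎

**Theorem 3.6.** *Let $\theta=\theta_*$ and $f=f_*$. For every integer $k\ge1$ and every $\varepsilon>0$, there is a covariance $\rho$ with $\rho(0)=1$ and $\sigma^2=2$ such that:*

*(a) $\rho(t)-e^{-|t|}$ is a Schwartz function bounded by $\varepsilon$, so $(\mathcal A)$ holds for every $\gamma$;*

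*(b) for every design with $\Delta_n\to0$ and $T_n\to\infty$, for each $d\in\{d_{TV},d_{Kol},d_W\}$, and for large $n$,*
$$c\,T_n^{-k/2}-C\Delta_n\le d(W_n,N)\le C\big(T_n^{-k/2}+\Delta_n\big).$$

*In particular, $\Delta_n=n^{-k/(k+2)}$ gives $d(W_n,N)=O(n^{-k/(k+2)})$.*

*Proof.* Apply Lemma 3.5 with $J=k+2$, with $b_j=\beta_j^*$ for $j\ne k$, and with $b_k$ close to but different from $\beta_k^*$. Then $\rho=\check S$ satisfies (a). It is Lipschitz, so it is the covariance of a continuous Gaussian process. Also $\rho(0)=m_1=1$ and $\sigma^2=2m_2=2$. Lemma 3.1 with $\gamma=2$ and Lemma 3.2 give the hypotheses of Lemma 3.3, which yields (b). ∎

### 3.2. A lower bound for every monotone transformation

No differentiability of $f$ is assumed in this subsection. The first lemma shows that a superpolynomial rate would force $f$ to have a Taylor expansion of every order.

**Lemma 3.7.** *Assume $(\mathcal A)$ and $T_{n+1}=O(T_n)$. Let $h$ be continuous and strictly increasing on $(0,\infty)$, with $h(\rho(0))=0$ and $d_{Kol}(\sqrt T\,h(v_n),N)=O(T^{-\infty})$. Then there is $G\in C_c^\infty(\mathbb R)$ with $G(0)=0$ such that the cumulants satisfy*
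$$\kappa_j\big(Q_n-T\rho(0)\big)=\kappa_j\big(TG(N/\sqrt T)\big)+O(T^{-\infty}),\qquad j\ge1. \tag{3.9}$$

*Proof.* We may take $\gamma<1$. Put $\epsilon=\epsilon_n=T^{-1/2}$, and write
$$U_n=\frac{Q_n-\tau_{1,n}}{\sqrt{2\tau_{2,n}}}\overset{law}=\sum a_i(\xi_i^2-1).$$
Here $2\sum a_i^2=1$ and $0\le a_i\le\alpha:=CT^{1/2-\gamma}$, by Lemma 3.1.

Fix $m\geq2$. For $|u|\le\alpha^{-1/4}$,
$$\log\mathbb Ee^{iuU_n}=-\frac{u^2}2+\sum_{j=3}^{m+1}\kappa_j(U_n)\frac{(iu)^j}{j!}+O(\alpha^m|u|^{m+2}),\qquad\kappa_j(U_n)=O(\alpha^{j-2}).$$
By (2.2), the integral of $|\mathbb Ee^{iuU_n}|$ over $|u|>\alpha^{-1/4}$ is smaller than every power of $\alpha$. Expanding the exponential of the sum to order $m-1$ and inverting, we get the Edgeworth expansion
$$\mathbb P(U_n\le x)=\Phi(x)+\phi(x)E_n(x)+O(\alpha^m). \tag{3.10}$$
Here $E_n$ is a polynomial of bounded degree with coefficients $O(\alpha)$.

The function $y\mapsto t=\Phi^{-1}(\Phi(x)+\phi(x)y)$ solves $t''=t\,t'^2$, $t(0)=x$, $t'(0)=1$. Its Taylor coefficients are therefore polynomials in $x$. It follows that, on compact sets, $\Phi^{-1}(\mathbb P(U_n\le x))$ is within $O(\alpha^m)$ of a polynomial of bounded degree.

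By hypothesis, uniformly for $|y|\le1$,
$$\Phi\big(h(\rho(0)+\epsilon y)/\epsilon\big)=\mathbb P\big(U_n\le x_n(y)\big)+O(T^{-\infty}),$$
where $x_n(y)$ is affine in $y$ and tends to $y/\sigma$. Thus $h(\rho(0)+\epsilon y)/\epsilon\to y/\sigma$. Furthermore, for each integer $l\geq1$, there are polynomials $\Pi_n$ of bounded degree such that
$$|h(\rho(0)+u)-\Pi_n(u)|\le C\epsilon_n^{l+1/2}\qquad(|u|\le\epsilon_n).$$

Since $T_{n+1}=O(T_n)$, we can pass to a subsequence on which the ratios of consecutive $\epsilon_n$ lie in $[2,C]$. By equivalence of norms on polynomials of bounded degree, the coefficients of $u^j$ in consecutive $\Pi_n$ differ by $O(\epsilon_n^{l+1/2-j})$. For $j\le l$ they therefore converge, at this rate, to limits $c_j$. For $j>l$ they are themselves $O(\epsilon_n^{l+1/2-j})$. Hence
$$h(\rho(0)+u)=\sum_{j\le l}c_ju^j+O(|u|^{l+1/2}),\qquad c_0=0,\quad c_1=1/\sigma .$$

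As $l$ is arbitrary, $h$ has a full asymptotic power series at $\rho(0)$. By Borel's lemma there is $G\in C_c^\infty$ whose Taylor series at $0$ is the inverse series. Then
$$|G(h(v))-(v-\rho(0))|\le C_l|v-\rho(0)|^l\qquad\text{for all }v>0,\ l\ge1 .$$
By Lemma 3.1 and hypercontractivity, $\|v_n-\rho(0)\|_p=O(\epsilon)$ for all $p$. Since $G^j$ has bounded variation, we conclude that
$$\mathbb E(v_n-\rho(0))^j=\mathbb E\,G(h(v_n))^j+O(T^{-\infty})=\mathbb E\,G(\epsilon N)^j+O(T^{-\infty}).$$
This implies (3.9). ∎

**Lemma 3.8.** *Let $G\in C_c^\infty$ with $G(0)=0$. For small $s$, let $K(s)=\max_x\{sG(x)-x^2/2\}$, attained at $x(s)$, and let $b(s)=-\frac12\log(1-sG''(x(s)))$. Then*
$$\kappa_j\big(TG(N/\sqrt T)\big)=TK^{(j)}(0)+b^{(j)}(0)+O(1/T),\qquad s^2K''e^{-2b}=2(sK'-K). \tag{3.11}$$
*If $G(x)+G(-x)=Lx^2$ as Taylor series, then, as Taylor series,*
$$K(s)=(1-2Ls)\,K\Big(\frac{-s}{1-2Ls}\Big). \tag{3.12}$$

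*Proof.* For small $s$, the function $sG(x)-x^2/2$ is uniformly concave. Make the smooth increasing change of variables $sG(x)-x^2/2=K(s)-y^2/2$. Its Jacobian $\mathcal J(s,y)=\partial x/\partial y$ has bounded derivatives of all orders, because $x^2=y^2-2K(s)$ for large $|y|$. Also $\mathcal J(s,0)=e^{b(s)}$. We obtain
$$\mathbb E\,e^{sTG(N/\sqrt T)}=e^{TK(s)}\,\mathbb E\,\mathcal J(s,N/\sqrt T).$$
The last factor is $e^{b(s)}+O(1/T)$, together with its $s$-derivatives. This gives the cumulants.

From $x=sG'(x)$ and $K'=G(x)$ we get $K''=G'(x)^2e^{2b}$. So both sides of the second identity in (3.11) equal $x(s)^2$.

Finally, the Taylor series of $K$ depends only on that of $G$, and it is unchanged if $G(x)$ is replaced by $G(-x)$. Under the last hypothesis,
$$sG(-x)-\frac{x^2}2=(1-2Ls)\Big(\frac{-s}{1-2Ls}\,G(x)-\frac{x^2}2\Big)$$
as series in $x$. This gives (3.12). ∎

**Theorem 3.9.** *Assume $(\mathcal A)$ and $T_{n+1}=O(T_n)$, and let $\theta>0$. Let $f$ be continuous and strictly monotone on $(0,\infty)$. Let $c_f\neq0$ be any constant, and put $W_n=c_f\sqrt{T_n}\,(f(v_n)-f(\rho(0)))$. Let $d\in\{d_{TV},d_{Kol},d_W\}$.*

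*If $d(W_n,N)=O(T_n^{-\infty})$, then $\Delta_nT_n^r$ has a finite positive limit for some integer $r\ge1$. In particular, in all cases there is $p<\infty$ such that*
$$\limsup_{n\to\infty}\,T_n^p\big(d(W_n,N)+\Delta_n\big)=\infty .$$

*Proof.* The second statement follows from the first. For the first, we may take $d=d_{Kol}$. Lemma 3.7 applies to $h=\pm c_f(f-f(\rho(0)))$. Let $\sum g_ix^i$ be the Taylor series of the resulting $G$.

**Step 1: the mean.** By (3.1) and (3.9) with $j=1$, for every $l$,
$$\beta_1-\tfrac12\rho(0)\Delta(1+o(1))=\sum_{r=0}^{l}(2r+1)!!\,g_{2r+2}\,T^{-r}+O(T^{-l-1}).$$
Thus $g_2=\beta_1$. If some $g_{2r+2}$ with $r\ge1$ is nonzero, take the least such $r$. Then $\Delta T^r$ has a finite nonzero limit, and we are done.

Otherwise $\Delta=O(T^{-\infty})$, and (3.12) holds with $L=2g_2$. We show that this is impossible. By (2.1), (3.2), (3.9) and (3.11), along the sequence $T=T_n$,
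$$\operatorname{tr}\mathcal C_T^j=\mu_jT+\nu_j+O(1/T), \tag{3.13}$$
where $\sum\mu_jz^j/j$ and $\sum\nu_jz^j/j$ are the Taylor series of $\rho(0)z+2K(z/2)$ and $2b(z/2)$.

**Step 2: the covariance is integrable.** Put $\Theta(t)=\int_t^\infty\rho^2$. Then
$$\operatorname{tr}R_T^2=T\int_{\mathbb R}\rho^2-2\int_0^T\Theta .$$
The difference $\operatorname{tr}\mathcal C_T^2-\operatorname{tr}R_T^2$ is the integral of $2\rho(s-t)\mathcal P(s,t)+\mathcal P(s,t)^2$ over $[0,T]^2$. It equals a constant plus $O(\Theta(T/2)+e^{-\theta T/2})$. To see this, take a term containing $e(s)$ and integrate it over the complement of $[0,T]^2$ in $\mathbb R_+^2$. The part $s>T/2$ is exponentially small. The part $s\le T/2$, $t>T$ is bounded by the Cauchy–Schwarz inequality in $t$.

So (3.13) with $j=2$ gives
$$\int_0^{T_n}\Theta=\text{const}+O\big(1/T_n+\Theta(T_n/2)\big).$$
Hence $\Theta\in L^1$, which means $\int_0^\infty t\rho^2<\infty$. Since $\Theta$ is monotone, $\Theta(t)=O(1/t)$. Substituting this back gives $\int_{T_n}^\infty\Theta=O(1/T_n)$. As $T_{n+1}=O(T_n)$, we get $\Theta(t)=O(t^{-2})$. Therefore $\int_t^{2t}|\rho|=O(t^{-1/2})$, and $\rho\in L^1$.

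Lemma 3.2 now applies, so $\mu_j=m_j$ and $\nu_j=\beta_j$. By (3.3) and (3.11), for small $z$,
$$z^2M''(z)\,e^{D(u_z,u_z)+P_\theta(u_z)}\Big(1-\frac{M(z)}{2\theta}\Big)=2\big(zM'(z)-M(z)\big). \tag{3.14}$$

**Step 3: a symmetry of the spectrum.** Let $F(x)=\frac1{2\pi}|\{S>x\}|$ for $x>0$. Then
$$M(z)-\rho(0)z=z^2\int_0^\infty\frac{xF(x)}{1-zx}\,dx,$$
and (3.12) becomes
$$\int_0^\infty\frac{xF(x)}{1-zx}\,dx=\int_0^\infty\frac{xF(x)}{1-z(L-x)}\,dx .$$
The measure $xF(x)\,dx$ on $(0,\infty)$ is finite, nonzero and of bounded support, so it is determined by its moments. It is therefore invariant under $x\mapsto L-x$. It follows that $L>0$, that $S\le L$, and that $(L-y)F(L-y)=yF(y)$ for almost every $y\in(0,L)$. Since $F$ is nonincreasing and not identically zero,
$$F(L-y)\ge cy\qquad\text{for all small }y>0. \tag{3.15}$$

**Step 4: the upper edge of the spectrum.** By analyticity, (3.14) holds for $0<z<1/L$. Its right side is positive there, so $M<2\theta$ on this interval. Put $\delta=1-Lz$. By convexity, $2\theta-M(z)\ge\delta M'(z)/L$. Since $P_\theta(u_z)\ge0$ and $M\geq0$, (3.14) gives
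$$z\,\delta\,M''(z)\,e^{[u_z]^2}\le4\theta L .$$
On the other hand, for small $\delta$, (3.15) gives
$$M''(z)=\frac1{2\pi}\int\frac{S^2}{(1-zS)^2}\ge c\,\delta^{-2}F(L-\delta)\ge\frac c\delta .$$
So $[u_z]$ stays bounded as $z\uparrow1/L$. Also $|\check u_z|\le M(z)<2\theta$. Hence $\int(1+|t|)\check u_z(t)^2dt\le C$.

For $p\ge4$, the Hausdorff–Young and Hölder inequalities give
$$\|u_z\|_p\le C\|\check u_z\|_{p/(p-1)}\le C\Big(\int_{\mathbb R}(1+|t|)^{-p/(p-2)}dt\Big)^{\frac12-\frac1p}\le C\sqrt p,$$
because the integral equals $p-2$. By monotone convergence, $u=-\log(1-S/L)$ also satisfies $\|u\|_p\le C\sqrt p$.

But (3.15) gives $|\{u>p\}|=2\pi F(L-Le^{-p})\ge ce^{-p}$ for large $p$. So $\|u\|_p\ge cp$, a contradiction. ∎

For example, let $\Delta_n=n^{-a}$ with $a\in(0,1)\setminus\{\frac12,\frac23,\frac34,\dots\}$. Then $d(W_n,N)$ itself cannot decay faster than every power. We do not know whether the exceptional meshes are true exceptions.

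**Remark 3.10.** Assume $(\mathcal A)$, and suppose that $Z$ is observed in place of $X$. Then $\tau_{1,n}=T\rho(0)$, and the other estimates of Lemma 3.1 persist. For any strictly monotone $f$, $\mathbb P(W_n\le0)$ equals $\mathbb P(U_n\le0)$ or $1-\mathbb P(U_n\le0)$, with $U_n$ as in Lemma 3.7. Since $0\le\kappa_j(U_n)\le C_j\alpha^{j-3}\kappa_3(U_n)$ for $j\geq3$, the expansion (3.10) gives
$$\mathbb P(U_n\le0)-\tfrac12=\tfrac16\phi(0)\kappa_3(U_n)(1+o(1))+O(\alpha^m).$$
The inequality $\tau_{3,n}\ge\tau_{2,n}^2/\tau_{1,n}$ gives $\kappa_3(U_n)\ge cT^{-1/2}$. Taking $m$ large, we get $d_{Kol}(W_n,N)\ge cT_n^{-1/2}$. So Theorem 3.6 has no analogue without the transient.

## 4. Applications to Gaussian Ornstein–Uhlenbeck processes

In this section $Z$ is the stationary Ornstein–Uhlenbeck process with $\rho(t)=e^{-|t|}$, and $W_n=\sqrt{T_n}\,(f_*(v_n)-2)$.

### 4.1. An exponential transient

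The first improvement on $T_n^{-1/2}$ needs no change of the covariance.

**Corollary 4.1.** *Let $X_t=Z_t-e^{-\theta t}Z_0$. Put $k=2$ if $\theta=\theta_*$, and $k=1$ otherwise. Then, in all three distances and for large $n$,*
$$cT_n^{-k/2}-C\Delta_n\le d(W_n,N)\le C\big(T_n^{-k/2}+\Delta_n\big).$$

*Proof.* By Lemma 3.4, $m_j=m_j^*$ for all $j$, and $k$ is the first index with $\beta_k\neq\beta_k^*$. Apply Lemmas 3.1–3.3. ∎

### 4.2. A transient of rank two

Theorem 3.9 does not extend to all exponentially small Gaussian transients.

**Theorem 4.2.** *There are random variables $A,B$ in the Gaussian space of $Z$ such that, for $X_t=Z_t+(A+Bt)e^{-t}$, in all three distances and for large $n$,*
$$d(W_n,N)\le C_p\big(T_n^{-p}+\Delta_n\big)\qquad\text{for every }p .$$

*Proof.* Let $(e_i)_{i\ge0}$ be the Laguerre basis of $L^2(\mathbb R_+)$, with Laplace transforms $\sqrt2(1-s)^i/(1+s)^{i+1}$. Each $e_i$ is $e^{-t}$ times a polynomial of degree $i$. Since $S_0=1+\cos(2\arctan\lambda)$, the matrix of $R$ in this basis is tridiagonal, with $1$ on the diagonal and $\frac12$ next to it.

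The variables $\zeta_i=\int_0^\infty Z_te_i(t)\,dt$ have this covariance matrix. So $\zeta_i=(\xi_i+\xi_{i+1})/\sqrt2$ with independent standard normal $\xi_i$, namely the $L^2$ limits
$$\xi_i=\sqrt2\lim_{m\to\infty}\sum_{l<m}(-1)^l(1-l/m)\,\zeta_{i+l}.$$
Define
$$X=Z+(\sqrt2\,\xi_0-\zeta_0)\,e_0+(\xi_2-\zeta_1)\,e_1 .$$
This process has the announced form. Its Laguerre coefficients are $\sqrt2\xi_0,\xi_2,\zeta_2,\zeta_3,\dots$, so its covariance is $\rho(s-t)+\mathcal P(s,t)$ with
$$\mathcal P=e_0\otimes e_0-\tfrac12(e_0\otimes e_1+e_1\otimes e_0)+\big(\tfrac1{\sqrt2}-\tfrac12\big)(e_1\otimes e_2+e_2\otimes e_1).$$

This kernel has finite rank, and its factors and their derivatives decay exponentially. The proofs of Lemma 3.1 and of (3.5) therefore apply, with $O(\Delta)$ as the mesh term in (3.1). They give the trace estimates required in Lemma 3.3, with $\sum\beta_jz^j/j$ equal to (3.5).

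To evaluate the determinant in (3.5), put $x=1/z-1=\frac12(y+1/y)$, where $y=(1-w)/(1+w)$. The $m\times m$ sections of $I-zR$ and $I-z(R+\mathcal P)$ have determinants
$$(z/2)^m\,\mathsf U_m(x)\qquad\text{and}\qquad4(z/2)^m(x-1)\,\mathsf T_{m-1}(x),$$
where $\mathsf T_m$ and $\mathsf U_m$ are the Chebyshev polynomials of the first and second kind. For small $z$, the ratio of the second to the first tends to
$$(1-y)^3(1+y)=\frac{16w^3}{(1+w)^4}.$$
Hence (3.5) equals
$$-\log\frac{(1+w)^2}{4w}-\log\frac{16w^3}{(1+w)^4}=B^*(z).$$
Thus $\beta_j=\beta_j^*$ for all $j$, and Lemma 3.3 applies with every $k$. ∎
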